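\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diam}{diam}

\title{Curvature, Hidden Convexity, and Efficient Improper Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

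\begin{document}
\maketitle

\begin{abstract}
Under a curved loss, improper learning removes the statistical cost of a non-convex model. We determine when it also turns the model into a small convex program. For every convex loss and every continuous link, the smallest convex relaxation of a generalized linear model with $q$ features has dimension $\Theta(q^D)$. The exponent $D$, which we call the offset degree, is the degree needed for polynomial approximation when errors may be charged to the curvature of the loss. A bi-Lipschitz link has exact relaxations of polynomial size under all curved losses if and only if it is twice continuously differentiable. Every analytic link has them, while a sum of two sigmoids does not. We then show that the dimension of the relaxation need not enter the rate. On arbitrary data sequences, a polynomial-time forecaster has regret $O(q\ln n)$ for every twice continuously differentiable bi-Lipschitz link, including multi-class links, and regret $O(q\ln n+n^{1/(2s+1)})$ for an unknown increasing link of smoothness $s>2$. For the square loss, our bounds match the minimax regret up to constants.
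\end{abstract}

\section{Introduction}
A basic question about improper learning is how much of the difficulty of a non-convex model disappears once predictions may leave the model. On the statistical side the answer is largely understood. If the loss is curved, the star algorithm of \citet{audibert} performs in an arbitrary class as empirical risk minimization does in a convex one. \citet{liang} and \citet{vijaykumar} trace this to a negative quadratic term, the \emph{offset}, which absorbs the fluctuations of the empirical risk.

\citet{vijaykumar} uses this principle to obtain rates of order $q/n$, up to logarithms, for generalized linear models (glms) with $q$ features and a general link. That paper leaves open whether its procedure can be made efficient, and whether the results extend to online prediction. The first step of the star algorithm is NP-hard already for an analytic, increasing link (Remark \ref{rem:np}). We therefore ask which glms can be learned by \emph{some} convex program of polynomial size, and whether efficiency costs anything in the rate.

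Both answers come from a second use of the offset: it also absorbs approximation error. Near the learner's own prediction a polynomial must match the link to first order, but elsewhere it may be quite inaccurate. For many links a fixed degree then suffices at every accuracy. Our contributions are the following.

\begin{enumerate}[wide,labelindent=0pt]
\item We characterize the convex relaxations of an arbitrary class under an arbitrary convex loss by a linear approximation property (Theorem \ref{thm:dual}).

\item We find the optimal size of a relaxation for every glm. Its dimension is $\Theta(q^D)$, where $D$ is the offset degree of the link (Theorem \ref{thm:exponent}). The lower bound is unconditional and allows any embedding and any convex surrogate.

\item We show that a scalar bi-Lipschitz link has finite offset degree under all curved losses exactly when it is $C^2$. Analytic links have finite degree whether or not they are monotone (Theorem \ref{thm:links}).

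\item We give a polynomial-time online algorithm whose regret is governed by $q$ rather than $q^D$ (Theorem \ref{thm:forecast}). It attains the minimax regret for both known and unknown links (Theorems \ref{thm:glm} and \ref{thm:sim}, Proposition \ref{prop:minimax}).
\end{enumerate}

For example, fix any $C^2$ bi-Lipschitz link, and take the relative entropy or the $p$-loss with $1<p<\infty$. Suppose that features and weights lie in the unit ball. Then for i.i.d.\ data we obtain, in polynomial time, an excess risk of at most
\begin{equation}\label{eq:intro}
C\,\frac{q\ln (en)+\ln(1/\rho)}{n}
\end{equation}
with probability $1-\rho$, however the model is misspecified. The constant depends on the link and the loss and can be large. In particular, we do not retain the logarithmic dependence on the norm of the weights that the star estimator enjoys.

\subsection{Relation to Prior Work}
Efficient fast rates are known when the loss is convex in the parameter, notably for logistic regression \citep{foster}. For non-convex glms, the standard route to vanishing excess risk is to approximate the link uniformly by a polynomial and apply a kernel method \citep{sss,goel}. The degree must then grow with the accuracy $\eps$. For the sigmoid, the resulting cost is a power of $1/\eps$ that grows with the norm of the weights. For links of finite smoothness it is exponential in a power of $1/\eps$.

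For unknown monotone links, the Isotron \citep{kalai,kakade} requires a correctly specified model. Without this assumption, \citet{gollakota} obtain square loss $O(\mathrm{opt})+\eps$ for bi-Lipschitz links and $O(\sqrt{\mathrm{opt}})+\eps$ in general, and \citet{hu} compete under the convex matching losses. Optimal nonparametric rates have been obtained by aggregating over a grid of directions \citep{gaiffas}, and online bounds by non-constructive arguments \citep{rst,rs}. Neither approach gives a polynomial-time algorithm.

The dimension of convex surrogates has been studied for losses by \citet{ramaswamy}. Limits of linear and convex methods for particular classes appear in \citet{daniely}, \citet{feldman} and \citet{kamath}. Our first two theorems are analogous to the factorization theorem of \citet{yannakakis} and to the optimality of the Sherali--Adams hierarchy \citep{chan}. The spectral step in our lower bound is the pattern matrix method of \citet{sherstov}. Duality between polynomial approximation and moment matching also underlies the statistical query bounds of \citet{dachman} and \citet{dkpz}. The latter include a lower bound for sigmoids, in a model where neither the response nor the index is bounded, so it does not conflict with our results.

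Our algorithm combines defensive forecasting \citep{vts} with the determinant potential of online ridge regression \citep{vovk,azoury}; see \citet{farina} for a recent vector-valued treatment of the former. Bounding regret by the correlation of gradients with test functions is also the approach of \citet{gopalan}. Our handling of the boundary is in the spirit of \citet{cutkosky}, and our passage to high-probability bounds follows \citet{hoeven}.

\section{Convex relaxations}
Predictions belong to a compact convex set $A\subset\R^k$, and outcomes to a set $\Y$. The loss $\psi:A\times\Y\to\R$ is bounded, and it is continuous and convex in its first argument. A model is a class $\F$ of functions from an input space into $A$. We write $|\cdot|$ for the Euclidean norm and $\co$ for the convex hull.

\begin{definition}\label{def:relax}
Let $\eps\ge0$. An \emph{$\eps$-relaxation} of $(\F,\psi)$ in dimension $m$ consists of an embedding $f\mapsto\theta_f\in\R^m$ and convex functions $L(\cdot\,;x,y)$ on $\Theta=\co\{\theta_f:f\in\F\}$ such that
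\begin{enumerate}[label=(\alph*),nosep]
\item $L(\theta_f;x,y)\le\psi(f(x),y)+\eps$ for all $f,x,y$;
\item for every $\theta\in\Theta$ and $x$, some $a(\theta,x)\in A$ satisfies $\psi(a(\theta,x),y)\le L(\theta;x,y)$ for all $y$.
\end{enumerate}
The least such $m$ is the \emph{convex dimension} $\cdim_\eps(\F,\psi)$. The relaxation is \emph{exact} if $\eps=0$.
\end{definition}

If $\theta$ minimizes the convex function $\E L(\theta;X,Y)$, then the improper predictor $a(\theta,\cdot)$ has excess risk at most $\eps$, for every distribution. Convex parametrizations, polynomial regression and optimization over $\co\F$ all fit this pattern. Neither the embedding nor the decoder is required to be linear or computable.

All distributions in this section have finite support. For a distribution $\pi$ on $\Y$, let $H(\pi)=\min_{a\in A}\sum_y\pi_y\psi(a,y)$ be its Bayes risk. The index $y$ below ranges over the support of $\pi$.

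\begin{theorem}\label{thm:dual}
For any embedding $f\mapsto\theta_f\in\R^m$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item It is the embedding of an $\eps$-relaxation.
\item For all $x$ and $\pi$, and all distributions $(\mu_y)$ on $\F$ under which $\theta_f$ has the same mean,
\[\textstyle\sum_y\pi_y\,\E_{f\sim\mu_y}\psi(f(x),y)+\eps\ge H(\pi).\]
\item For all $x$ and $\pi$, there are affine functions $v_y$ on $\R^m$ such that $\sum_y\pi_yv_y=0$ and
\[\psi(f(x),y)+\eps\ge H(\pi)+v_y(\theta_f)\quad\text{for all }f,y.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose (i), and let $\theta$ be the common mean in (ii). By Jensen's inequality,
$\psi(a(\theta,x),y)\le L(\theta;x,y)\le\E_{\mu_y}\psi(f(x),y)+\eps$. Averaging over $\pi$ gives (ii). Averaging also shows that (iii) implies (ii).

Now suppose (ii), fix $x$, and consider the convex envelopes
\[L_y(\theta)=\eps+\inf\{\E_\mu\psi(f(x),y):\E_\mu\theta_f=\theta\}.\]
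They are finite and convex on $\Theta$, and they satisfy (a). Condition (ii) says that $\sum_y\pi_yL_y\ge H(\pi)$ on $\Theta$. For finite $\Y_0\subset\Y$, the minimax theorem gives
\[\min_{a\in A}\max_{y\in\Y_0}\{\psi(a,y)-L_y(\theta)\}=\max_{\pi\text{ on }\Y_0}\Big\{H(\pi)-\sum_y\pi_yL_y(\theta)\Big\}\le0.\]
By compactness of $A$, a single $a$ works for all $y\in\Y$. This proves (i).

For (iii), note that the convex functions $\pi_yL_y$ have the same domain. The conjugate of their sum is therefore the infimal convolution of their conjugates, and the infimum is attained \citep[Theorem 16.4]{rockafellar}. Evaluating at zero gives vectors $s_y$ and numbers $b_y$ with $\sum_ys_y=0$, $\sum_yb_y\le-H(\pi)$ and $\pi_yL_y\ge\bk{s_y}{\cdot}-b_y$. Increase one $b_y$ so that $\sum_yb_y=-H(\pi)$, and take $v_y=(\bk{s_y}{\cdot}-b_y)/\pi_y-H(\pi)$.
\end{proof}

\subsection{The offset degree}
A \emph{link} is a continuous map $\vp:T\to A$, where $T=[-1,1]^r$. Its glm with $q$ features is
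\[\F_q(\vp)=\big\{x\mapsto\vp(Wx)\ \big|\ W\in\R^{r\times q}\text{ has rows of $\ell_1$ norm at most }1\big\},\qquad x\in[-1,1]^q.\]
The case $r>1$ includes multi-class models and networks with $r$ units in the first layer.

\begin{definition}
The \emph{offset degree} $\deg_\eps(\vp,\psi)$ is the least $D$ with the following property. For every $\pi$ there are polynomials $p_y$ of degree at most $D$ such that $\sum_y\pi_yp_y=0$ and
\begin{equation}\label{eq:degree}
\psi(\vp(t),y)+\eps\ge H(\pi)+p_y(t)\quad\text{for all }t\in T\text{ and all }y.
\end{equation}
It is $\infty$ if there is no such $D$.
\end{definition}

To interpret \eqref{eq:degree}, split $\psi(\vp(t),y)-H(\pi)$ into its $\pi$-mean, which is the excess risk of $\vp(t)$, and a centered fluctuation. The polynomial must lie below the fluctuation only up to an offset equal to the excess risk. Our first main result says that this $r$-dimensional problem determines the best relaxation in every dimension.

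\begin{theorem}\label{thm:exponent}
Let $\eps\ge0$ and $D=\deg_\eps(\vp,\psi)$. If $1\le D<\infty$, there is $c=c(\vp,\psi,\eps)>0$ such that for all large $q$,
\[c\,q^D\le\cdim_\eps(\F_q(\vp),\psi)\le(1+rq)^D.\]
If $D=\infty$, the convex dimension grows faster than every power of $q$. Moreover, $\deg_\eps\uparrow\deg_0$ as $\eps\downarrow0$.
\end{theorem}

The proof is in Appendix \ref{app:exponent}. The upper bound uses only that $Wx\in T$. By the last assertion, a bound $\cdim_\eps\le C(\eps)q^{D}$ with $D$ independent of $\eps$ is possible only if an exact relaxation of size $O(q^D)$ exists.

\begin{example}[Absolute loss]
Let $A=[0,1]$, $\Y=\{0,1\}$ and $\psi(a,y)=|a-y|$. For uniform $\pi$, inequality \eqref{eq:degree} reads $|\vp-\frac12-p_0|\le\eps$. So for this loss, which has no curvature, only polynomial links have exact relaxations of polynomial size.
\end{example}

\section{From margins to relaxations}
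We now show that curvature changes this conclusion.

\subsection{Curved losses}
\begin{definition}
The loss is \emph{$\kappa$-curved}, for $\kappa>0$, if its gradient in $a$ is bounded and
\begin{equation}\label{eq:curved}
\psi(b,y)-\psi(a,y)-\bk{\nabla\psi(a,y)}{b-a}\ge\kappa\,|\nabla\psi(a,y)|\,|b-a|^2\quad\text{for all }a,b,y.
\end{equation}
\end{definition}

\begin{example}\label{ex:losses}
Every Lipschitz, strongly convex loss is curved. This includes the $p$-loss $|a-y|^p$ on a bounded interval for $1<p\le2$. For $p>2$, Taylor's formula bounds the left side of \eqref{eq:curved} below by $c_p|a-y|^{p-2}(b-a)^2$, so these losses are curved as well. For the relative entropy on $k+1$ classes, write predictions as logits $a\in\R^k$ and set $a_0=0$. The loss $\ln\sum_{j=0}^ke^{a_j}-a_y$ is strongly convex on any cube. A link with values in the open simplex is therefore covered by composing it with the logit map.
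\end{example}

\begin{lemma}\label{lem:local}
Let $\psi$ be $\kappa$-curved. Suppose that for each $a\in A$ there is a polynomial map $P_a$ of degree at most $D$ with
\begin{equation}\label{eq:local}
|\vp(t)-a-P_a(t)|\le\gamma\,|\vp(t)-a|^2\quad\text{for all }t\in T,
\end{equation}
where $\gamma\le\kappa/2$. Then $\deg_0(\vp,\psi)\le D$.

Conversely, let $\vp$ take values in $[-1,1]$, and let $\psi_M$ be the square loss on $A=\Y=[-M,M]$, $M\ge2$. If $\deg_0(\vp,\psi_M)\le D$, then such $P_a$ exist for all $a\in[-1,1]$, with $\gamma=1/(2M-2)$.
\end{lemma}
\begin{proof}
Let $a$ attain $H(\pi)$. Put $g_y=\nabla\psi(a,y)$ and $\bar g=\E_\pi g_y$. By optimality, $\bk{\bar g}{b-a}\ge0$ for $b\in A$. Define $\tilde g_y=g_y-\bar g\,|g_y|/\E_\pi|g_y|$, with $0/0=0$. These vectors have mean zero, and they satisfy $|\tilde g_y|\le2|g_y|$ and $\bk{\tilde g_y}{b-a}\le\bk{g_y}{b-a}$. Hence
\[\psi(\vp(t),y)\ge\psi(a,y)+\bk{\tilde g_y}{\vp(t)-a}+\kappa|g_y||\vp(t)-a|^2\ge\psi(a,y)+\bk{\tilde g_y}{P_a(t)}.\]
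So we may take $p_y=\psi(a,y)-H(\pi)+\bk{\tilde g_y}{P_a}$.

For the converse, let $\pi$ be the law on $\{\pm M\}$ with mean $a$. The two polynomials $p_y+H(\pi)-(a-y)^2$ have mean zero, so they equal $2(a-y)P_a$ for a single polynomial $P_a$. Then \eqref{eq:degree} becomes $2(a-y)(P_a-\vp+a)\le(\vp-a)^2$. The factor $a-y$ takes both signs and has magnitude at least $M-1$.
\end{proof}

\subsection{Links with exact relaxations}
Condition \eqref{eq:local} requires first-order contact on the level set $\{\vp=a\}$. The next lemma provides it at a degree that does not depend on the point of contact. We write $\vp'$ for the Jacobian.

\begin{lemma}\label{lem:taylor}
Let $\vp$ be $C^2$ on a cube, and let $p$ be a polynomial map with $\sup\|\vp''-p''\|\le\eta$. Put
\[G(t,\tau)=\vp'(\tau)-p'(\tau)+\int_0^1p'(\tau+u(t-\tau))\,du.\]
Then $G(t,\tau)-\vp'(\tau)$ is a polynomial in $(t,\tau)$, and
\[|\vp(t)-\vp(\tau)-G(t,\tau)(t-\tau)|\le\eta\,|t-\tau|^2.\]
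\end{lemma}
\begin{proof}
With $e=\vp-p$, the left side is $|e(t)-e(\tau)-e'(\tau)(t-\tau)|$.
\end{proof}

Polynomials are dense in $C^2$, so $\eta$ can be taken as small as we like. Call $\vp$ \emph{regular} if it is $C^2$ and there is a Lipschitz map $\zeta:A\to T$ with $\zeta(\vp(t))=t$. Every $C^2$ bi-Lipschitz link is regular, since $\vp^{-1}$ extends coordinatewise to a Lipschitz map on $A$.

\begin{theorem}\label{thm:links}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that $\vp$ is regular, or that $r=k=1$ and $\vp$ is real analytic on $[-1,1]$. Then for every $\gamma>0$, \eqref{eq:local} holds with polynomials of bounded degree whose coefficients are Lipschitz in $a$. In particular, $\deg_0(\vp,\psi)<\infty$ for every curved loss.
\item If $\vp:[-1,1]\to[-1,1]$ is Lipschitz and $\deg_0(\vp,\psi_M)<\infty$ for all $M\ge2$, then $\vp$ is $C^2$.
\end{enumerate}
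Thus a bi-Lipschitz $\vp:[-1,1]\to[-1,1]$ has exact relaxations of polynomial size under every curved loss if and only if it is $C^2$.
\end{theorem}

For regular links, part (a) follows directly from Lemma \ref{lem:taylor}. With $\tau=\zeta(a)$, take
\begin{equation}\label{eq:Pa}
P_a(t)=\vp(\tau)-a+G(t,\tau)(t-\tau),
\end{equation}
and note that $|t-\tau|\le\|\zeta\|_{\rm lip}|\vp(t)-a|$. The remaining claims are proved in Appendix \ref{app:links}.

So a single sigmoid, sine or GELU unit has an exact relaxation of polynomial size under the square loss, although its convex hull is infinite-dimensional. A ReLU does not, since \eqref{eq:local} forces differentiability. The next example shows that smoothness alone is not enough when $r>k$.

\begin{example}[Two sigmoids]
Let $\sigma(t)=1/(1+e^{-t})$ and $\vp(t)=\sigma(t_1)+\sigma(t_2)-1$. Then $\deg_0(\vp,\psi_M)=\infty$ for every $M\ge2$. To see this, take $a=c-1$ with $c$ slightly less than $1$. A polynomial $P$ satisfying \eqref{eq:local} is not identically zero, and it vanishes on an arc of the level curve
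\[t_2=\ln\frac{c-(1-c)e^{t_1}}{1-c+(2-c)e^{t_1}}.\]
By analyticity it vanishes along this curve for all $t_1<t_*=\ln(c/(1-c))$. After dividing by a power of $t_1-t_*$, we may assume that $P(t_*,\cdot)\not\equiv0$. As $t_1\uparrow t_*$ we have $t_2=\ln(t_*-t_1)+O(1)$, and hence $0=P(t_1,t_2)=P(t_*,t_2)+o(1)$. This is impossible, because $t_2\to-\infty$.
\end{example}

\section{Localized forecasting}
The existence of a relaxation does not by itself give a good algorithm. The set $\Theta$ may be intractable, and a generic method would pay for its dimension $q^D$ in the rate. To do better we use the product form of \eqref{eq:Pa}. The factor $Wx-\tau$ is linear in about $q$ features and is controlled by the offset. The factor $G$ is complicated, but it has bounded norm in a Hilbert space. We will localize in the first factor only.

In round $i=1,\dots,n$, the learner sees $x_i$, predicts $a_i\in A$, and then sees $y_i$. The sequence is arbitrary, and
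\[\Reg_n(f)=\sum_{i=1}^n\big\{\psi(a_i,y_i)-\psi(f(x_i),y_i)\big\}.\]
From now on $\psi$ is $\kappa$-curved and is scaled so that $|\nabla\psi|\le1$.

The procedure takes a feature map $z(x,a)$ into a Hilbert space, and a positive semidefinite kernel $K$ on pairs $(x,a)$. Both are continuous in $a$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, let $\bar K$ bound $K$ on the diagonal, and let $\Pi$ be the projection onto $A$. Writing $z_j=z(x_j,a_j)$, define
\[\Gamma_i=I+\sum_{j\le i}|g_j|\,z_j\otimes z_j,\qquad
S_i(a)=\sum_{j<i}\bk{z_j}{\Gamma_{i-1}^{-1}z(x_i,a)}\,K\big((x_j,a_j),(x_i,a)\big)\,g_j,\]
where the vectors $g_j\in\R^k$ are produced as follows.

\medskip\hrule
\begin{algorithmic}[1]
\Procedure{Forecast}{$z,K$}
\For{$i=1,\dots,n$}
\State Observe $x_i$, and find $v\in\R^k$ with $|S_i(\Pi v)+v-\Pi v|\le1/n$
\State Predict $a_i=\Pi v$, and put $\nu_i=v-a_i$
\State Observe $y_i$, and put $g_i=\nabla\psi(a_i,y_i)$
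\State If $\bk{g_i}{\nu_i}<0$, replace $g_i$ by its projection onto $\nu_i^\perp$
\EndFor
\EndProcedure
\end{algorithmic}
\hrule\medskip

A suitable $v$ always exists. By Brouwer's theorem, $a\mapsto\Pi(a-S_i(a))$ has a fixed point $a^*$, and $v=a^*-S_i(a^*)$ makes the left side in line 3 vanish.

\begin{remark}[Running time]\label{rem:time}
We count arithmetic operations and evaluations of fixed functions determined by the link and the loss. In our applications, $K$ and $\bk{z}{z'}$ are explicit, and their bounds and Lipschitz constants in $a$ are polynomial in $n$. Let $Z$ have columns $|g_j|^{1/2}z_j$ for $j<i$. The identity $\Gamma_{i-1}^{-1}=I-Z(I+Z^*Z)^{-1}Z^*$ shows that $S_i$ can be evaluated in polynomial time, and that it too has a polynomial bound and Lipschitz constant. Line 3 therefore takes $O(\ln n)$ bisection steps if $k=1$, and a search over $n^{O(k)}$ grid points in general. For a fixed link, the total time is polynomial in $n$ and $q$.
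\end{remark}

\begin{theorem}\label{thm:forecast}
Let $f$ be a predictor. Suppose there are finitely many vectors $u_l$ and functions $h_l\in\mathcal H^k$ such that, for all inputs $x$ and all $a\in A$,
\begin{equation}\label{eq:cert}
\Big|f(x)-a-\sum_l\bk{u_l}{z(x,a)}\,h_l(x,a)\Big|\le\frac\kappa4|f(x)-a|^2,\qquad
\sum_l\bk{u_l}{z(x,a)}^2\le|f(x)-a|^2.
\end{equation}
Then, on every sequence,
\begin{equation}\label{eq:master}
\Reg_n(f)\le\frac\kappa4\sum_l\|u_l\|^2+\frac{2+\bar K\ln\det\Gamma_n}{\kappa}\sum_l\|h_l\|^2.
\end{equation}
\end{theorem}
\begin{proof}
Put $e_i=a_i-f(x_i)$. The vector $\nu_i$ is an outer normal to $A$ at $a_i$, so $\bk{\nu_i}{e_i}\ge0$. Line 6 adds a non-negative multiple of $\nu_i$ to the gradient and does not increase its length. Hence \eqref{eq:curved} gives the margin inequality
\begin{equation}\label{eq:margin}
\psi(a_i,y_i)-\psi(f(x_i),y_i)\le\bk{g_i}{e_i}-\kappa|g_i||e_i|^2.
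\end{equation}
After line 6 we also have $\bk{g_i}{\nu_i}\ge0$, so line 3 gives $\bk{g_i}{S_i(a_i)}\le1/n$.

Let $\Xi_i=\sum_{j\le i}z_j\otimes\big(K((x_j,a_j),\cdot)\,g_j\big)$, and define the potential $V_i=\|(\Gamma_i^{-1/2}\otimes I)\,\Xi_i\|^2$. We have $\Gamma_i^{-1}\preceq\Gamma_{i-1}^{-1}$. By the Sherman--Morrison formula, $\Gamma_i^{-1}z_i=\beta_i\Gamma_{i-1}^{-1}z_i$ with $0<\beta_i\le1$. Expanding the square therefore gives
\[V_i\le V_{i-1}+2\beta_i\bk{g_i}{S_i(a_i)}+\bar K|g_i|^2\bk{z_i}{\Gamma_i^{-1}z_i}.\]
Since $|g_i|\le1$ and
\[|g_i|\bk{z_i}{\Gamma_i^{-1}z_i}=1-\frac{\det\Gamma_{i-1}}{\det\Gamma_i}\le\ln\frac{\det\Gamma_i}{\det\Gamma_{i-1}},\]
summing yields $V_n\le2+\bar K\ln\det\Gamma_n$.

By the reproducing property and the Cauchy--Schwarz inequality,
\[\Big|\sum_i\bk{u_l}{z_i}\bk{g_i}{h_l(x_i,a_i)}\Big|=|\bk{u_l\otimes h_l}{\Xi_n}|
\le\|\Gamma_n^{1/2}u_l\|\,\|h_l\|\sqrt{V_n}\le\frac\kappa4\bk{u_l}{\Gamma_nu_l}+\frac{\|h_l\|^2V_n}\kappa.\]
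The second part of \eqref{eq:cert} shows that $\sum_l\bk{u_l}{\Gamma_nu_l}\le\sum_l\|u_l\|^2+\sum_i|g_i||e_i|^2$. Combining this with the first part, we obtain
\begin{equation}\label{eq:offset}
\sum_i\Big\{\bk{g_i}{e_i}-\frac\kappa2|g_i||e_i|^2\Big\}\le\frac\kappa4\sum_l\|u_l\|^2+\frac{V_n}\kappa\sum_l\|h_l\|^2.
\end{equation}
The theorem follows from \eqref{eq:margin}.
\end{proof}

One quarter of the offset paid for approximation and one quarter for localization. The remaining half gives a deviation bound, proved in Appendix \ref{app:batch}.

\begin{corollary}\label{cor:batch}
In Theorem \ref{thm:forecast}, suppose that the data are i.i.d.\ and that the right side of \eqref{eq:master} is at most a constant $R_n$. Let $a_i(\cdot)$ be the prediction rule in round $i$, and put $\bar f=\frac1n\sum_ia_i(\cdot)$. Then, with probability at least $1-\rho$,
\[\E\psi(\bar f(X),Y)-\E\psi(f(X),Y)\le\frac{R_n+C\ln(1/\rho)}n.\]
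Here the expectations are over a fresh pair $(X,Y)$, and $C$ depends only on $\kappa$ and $\diam A$.
\end{corollary}

\section{Applications}\label{sec:apps}
We apply Theorem \ref{thm:forecast} first to known links and then to unknown links, and we close with two limitations. Proofs are in Appendix \ref{app:apps}. The rates are expressed through
\[\mathcal R(q,n)=\lambda\ln(en/\lambda^2),\qquad\lambda=q\wedge\sqrt n.\]
This quantity is at most a constant multiple of both $q\ln(en)$ and $\sqrt n$.

\subsection{Generalized linear models}
\begin{theorem}\label{thm:glm}
Let $\psi$ be curved, let $|x_i|\le1$, and let $B\ge1$. Let $f(x)=\vp(Wx)$, where the rows of $W$ have Euclidean norm at most $B$ and $Wx_i\in T$ for all $i$. If $\vp$ is regular, a polynomial-time instance of \textsc{Forecast} satisfies
\[\Reg_n(f)\le CB^{2D}\,\mathcal R(q,n)\]
for all such $f$. If instead $r=k=1$ and $\vp$ is real analytic, the same holds with the bound $C(B^{2D}+q^D\ln(en))$. The constants $C$ and $D$ depend only on $\vp$ and $\psi$.
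\end{theorem}

Together with Example \ref{ex:losses} and Corollary \ref{cor:batch}, this gives \eqref{eq:intro}. For the relative entropy, it provides an efficient and online counterpart to the glm bound of \citet{vijaykumar}, with no log-concavity assumption on the link.

\subsection{Unknown links}
Let $A=[0,1]$. Denote by $\mathcal S(s,R)$ the class of functions $x\mapsto\vp(\bk wx)$, where $|w|\le1$ and $\vp:[-1,1]\to[0,1]$ has H\"older norm $\|\vp\|_{C^s}\le R$ and derivative $\vp'\ge1/R$.

\begin{theorem}\label{thm:sim}
Let $\psi$ be curved, let $s>2$, and let $|x_i|\le1$. A polynomial-time instance of \textsc{Forecast} satisfies
\[\sup_{f\in\mathcal S(s,R)}\Reg_n(f)\le C(s,R,\psi)\big(\mathcal R(q,n)+n^{1/(2s+1)}\big).\]
\end{theorem}

The point is that the residual $\bk wx-\vp^{-1}(a)$ is linear in the pair $(w,\vp^{-1})$, so both can be localized at once. For i.i.d.\ data the excess risk is of order $q\ln(en)/n+n^{-2s/(2s+1)}$. Both rates are optimal, even among inefficient algorithms.

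\begin{proposition}\label{prop:minimax}
Consider the square loss with $A=[0,1]$ and $\Y=\{0,1\}$. For every regular scalar link and $B=1$, the minimax regret is at least $c(\vp)\,\mathcal R(q,n)$. For $\mathcal S(s,R)$ with $R$ sufficiently large, it is at least $c(s)\big(\mathcal R(q,n)+n^{1/(2s+1)}\big)$.
\end{proposition}

\subsection{Limits of efficient learning}
\begin{remark}[Maximum likelihood is hard]\label{rem:np}
Take the binary link with success probability $\exp(-1+t/2+t^3/4)$, which is analytic and regular. Given a graph, introduce a coordinate for each vertex and each edge. For each edge $ij$, include the four inputs $(\pm e_i\pm e_j\pm e_{ij})/2$ whose signs have product $1$, all labeled as successes. The linear terms cancel, and the log-likelihood is a constant plus $\frac34\sum_{ij}w_iw_jw_{ij}$. Maximizing this form over the unit ball is NP-hard \citep{nesterov}. So Theorem \ref{thm:glm} applies to models in which the first step of the star algorithm is intractable.
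\end{remark}

The lower bound of Theorem \ref{thm:exponent} concerns convex relaxations. Nearly the same smoothness is needed by every \emph{statistical query} algorithm, that is, every algorithm that sees the distribution only through expectations of $[-1,1]$-valued functions, reported up to a tolerance $\vartheta$. The proof embeds a sparse parity, as \citet{goel} do for the ReLU. We write $\Delta_h^\ell$ for the $\ell$-th forward difference with step $h$.

\begin{proposition}\label{prop:sq}
Let $\vp:[-1,1]\to[\frac14,\frac34]$ be Lipschitz, and suppose that $\sup_{b,h}|\Delta_h^3\vp(b)|/h^2=\infty$. For every $\ell\ge3$ there is $\eps>0$ with the following property. If an algorithm learns $\F_q(\vp)$ to excess square loss $\eps$ with probability at least $1/2$, using $Q$ queries of tolerance $\vartheta$, then $Q/\vartheta^2=\Omega(q^\ell)$.
\end{proposition}

The hypothesis holds whenever $\vp\notin C^s$ for some $s<2$. It leaves a narrow class of links undecided for general algorithms, such as those whose second derivative has a jump. Theorem \ref{thm:links} rules out small exact relaxations for these links once the range of the response is large, and we do not know whether another method can learn them in polynomial time. We also leave open the best dependence of our constants on the link.

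\appendix
\section{Proof of Theorem \ref{thm:exponent}}\label{app:exponent}
\paragraph{Upper bound.} Embed $W$ by the list of all monomials of degree at most $D$ in its entries. There are at most $(1+rq)^D$ of them. For fixed $x$, the function $p_y(Wx)$ is affine in this list, so \eqref{eq:degree} gives condition (iii) of Theorem \ref{thm:dual}.

\paragraph{Matching moments.} Now let $D\ge1$ be any integer with $D\le\deg_\eps(\vp,\psi)$. It suffices to show that $\cdim_\eps\ge cq^D$ for large $q$. Apply Theorem \ref{thm:dual} to the constant predictors $\vp(t)$, indexed by $t\in T$ and embedded by the monomials in $t$ of degree less than $D$. Condition (iii) fails, and so does (ii). Hence there are a law $\pi$, a number $\delta>0$, and laws $\mu_y$ on $T$ with the same moments of degree less than $D$, such that
\begin{equation}\label{eq:gap}
\sum_y\pi_y\E_{\mu_y}\psi(\vp(t),y)+\eps\le H(\pi)-2\delta.
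\end{equation}
This violation survives a small increase of $\eps$. Since $\deg_\eps$ is non-increasing in $\eps$, the case $\eps=0$ proves that $\deg_\eps\uparrow\deg_0$.

Draw $t\sim\mu_y$. Then draw an array $\xi\in\{\pm1\}^{r\times\ell}$ with conditionally independent entries, where the entries in row $j$ have mean $t_j$. Let $d_y$ be the density of $\xi$ with respect to the uniform law, and let $\bar\xi\in T$ be its vector of row averages. By the law of large numbers and continuity, we can fix $\ell$, independent of $q$, such that
\begin{equation}\label{eq:gap2}
\sum_y\pi_y\,\E\big[d_y(\xi)\,\psi(\vp(\bar\xi),y)\big]+\eps\le H(\pi)-\delta,
\end{equation}
where $\xi$ is now uniform. The Fourier coefficient of $d_y$ at a set $S$ of entries is a moment of $\mu_y$ of degree $|S|$. Consequently, $h_y=d_y-\sum_{y'}\pi_{y'}d_{y'}$ has $\hat h_y(S)=0$ for $|S|<D$, and $|\hat h_y(S)|\le2$ for all $S$.

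\paragraph{A hard subfamily.} Let $N=\lfloor q/(r\ell)\rfloor$. Assign a block of $N$ coordinates to each entry $b$ of the array, and set any unused coordinates to zero. Let $x=(x_{b,i})$ consist of uniform signs. Independently, let $\omega$ select a uniform position $i_b\in[N]$ and a uniform sign $s_b$ in each block. Put $\xi_b=s_bx_{b,i_b}$. Then $\xi$ is uniform, and $\bar\xi=W_\omega x$ for a matrix $W_\omega$ whose rows have $\ell_1$ norm one.

Suppose there is an $\eps$-relaxation in dimension $m$. Theorem \ref{thm:dual}(iii) gives matrices $v_y(x,\omega)$ of rank at most $m+1$ with
\[\textstyle\sum_y\pi_yv_y=0,\qquad v_y(x,\omega)\le\psi(\vp(\bar\xi),y)+\eps-H(\pi).\]
These two relations imply that $|v_y|\le C$, where $C$ depends only on $\psi$, $\eps$ and $\pi$. Together with \eqref{eq:gap2}, they also give
\begin{equation}\label{eq:corr}
\sum_y\pi_y\E[h_y(\xi)\,v_y(x,\omega)]=\sum_y\pi_y\E[d_y(\xi)\,v_y(x,\omega)]\le-\delta.
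\end{equation}

\paragraph{The spectral bound.} Following \citet{sherstov}, expand
\[h_y(\xi)=\sum_{|S|\ge D}\ \sum_{j\in[N]^S}\hat h_y(S)\Big(\prod_{b\in S}x_{b,j_b}\Big)\Big(\prod_{b\in S}s_b\mathbf 1\{i_b=j_b\}\Big).\]
As $(S,j)$ varies, the functions of $x$ are orthonormal. The functions of $\omega$ are orthogonal, with $L^2$ norm $N^{-|S|/2}$. So the operator with kernel $h_y(\xi)$ has norm at most $2N^{-D/2}$. The operator with kernel $v_y$ has Hilbert--Schmidt norm at most $C$, and hence trace norm at most $C\sqrt{m+1}$. By \eqref{eq:corr} and trace duality, $\delta\le2CN^{-D/2}\sqrt{m+1}$. This is the required bound. \qed

\section{Proof of Theorem \ref{thm:links}}\label{app:links}
\paragraph{Analytic links.} We may assume that $\vp$ is not constant. Fix $a_0\in A$. Choose an open rectangle $\Omega\supset[-1,1]$ in the complex plane, symmetric about the real axis, such that $\vp$ is holomorphic near $\bar\Omega$ and $\vp\ne a_0$ on $\partial\Omega$. For real $a$ near $a_0$, let $Q_a$ be the monic polynomial whose roots are the zeros of $\vp-a$ in $\Omega$, counted with multiplicity. The power sums of these zeros are contour integrals over $\partial\Omega$. So $Q_a$ has a fixed degree $N\ge0$, and its coefficients are real and analytic in $a$. The maximum principle, applied to $Q_a/(\vp-a)$, gives $|Q_a|\le C|\vp-a|$ on $\Omega$, uniformly for $a$ near $a_0$.

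Let $I_a$ be the Hermite interpolant of $\vp-a$ at the roots of $Q_a^2$, with $I_a=0$ if $N=0$. It has degree less than $2N$, and for $t\in\Omega$,
\[\vp(t)-a=I_a(t)+Q_a(t)^2E_a(t),\qquad E_a(t)=\frac1{2\pi \mathrm i}\oint_{\partial\Omega}\frac{\vp(u)-a}{Q_a(u)^2\,(u-t)}\,du.\]
Thus $E_a$, and with it $I_a$, is analytic in $a$. Both are real on $[-1,1]$. Choose a real polynomial $E$ within $\gamma/(2C^2)$ of $E_{a_0}$ on $[-1,1]$. For $a$ near $a_0$ it is within $\gamma/C^2$ of $E_a$, so $P_a=I_a+Q_a^2E$ satisfies \eqref{eq:local}.

Finitely many such neighborhoods cover $A$. Inequality \eqref{eq:local} is preserved under convex combinations of polynomials, so a smooth partition of unity in $a$ completes the proof of (a).

\paragraph{Necessity of two derivatives.} Fix $\gamma>0$. Take $M$ large in Lemma \ref{lem:local}, and use that $\vp$ is Lipschitz. For each $\tau\in[-1,1]$ we obtain a polynomial $P$, of degree bounded independently of $\tau$, such that
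\[|\vp(t)-\vp(\tau)-P(t)|\le\gamma(t-\tau)^2\quad\text{on }[-1,1].\]
In particular, $P(\tau)=0$, and $\vp'(\tau)$ exists and equals $P'(\tau)$. These polynomials are uniformly bounded and have bounded degree, so their third derivatives are uniformly bounded. With $c(\tau)=P''(\tau)/2$, there is therefore $\delta>0$ such that
\begin{equation}\label{eq:peano}
|\vp(t)-\vp(\tau)-\vp'(\tau)(t-\tau)-c(\tau)(t-\tau)^2|\le2\gamma(t-\tau)^2\quad\text{whenever }|t-\tau|\le\delta.
\end{equation}
Let $\tau'=\tau+h$ with $0<h\le\delta$. By \eqref{eq:peano}, the second difference $\vp(\tau)-2\vp(\tau+h/2)+\vp(\tau')$ is within $3\gamma h^2$ of both $c(\tau)h^2/2$ and $c(\tau')h^2/2$. Hence $|c(\tau)-c(\tau')|\le12\gamma$. Adding the expansion of $\vp(\tau')$ at $\tau$ to that of $\vp(\tau)$ at $\tau'$ gives
\[\Big|\frac{\vp'(\tau')-\vp'(\tau)}h-c(\tau)-c(\tau')\Big|\le4\gamma.\]
So, within any interval of length $\delta$, any two difference quotients of $\vp'$ differ by at most $32\gamma$. Since $\gamma$ was arbitrary, $\vp''$ exists everywhere and is continuous. This proves (b). The final assertion follows from (a), (b) and Theorem \ref{thm:exponent}. \qed

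\section{Proof of Corollary \ref{cor:batch}}\label{app:batch}
Put $w_i=|g_i||e_i|^2$ and $U_i=\bk{g_i}{e_i}-\kappa w_i/2$. By \eqref{eq:offset}, $\sum_iU_i\le R_n$. With $C_0=1+\kappa\diam A/2$, we have $|U_i|\le C_0\diam A$ and $U_i^2\le C_0^2w_i$. Choose $\alpha>0$ such that $\alpha C_0\diam A\le1$ and $\alpha C_0^2\le\kappa/2$.

Let $\E_i$ denote expectation given the first $i-1$ observations. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[\E_ie^{-\alpha U_i}\le\exp\big(-\alpha\,\E_i[U_i-\kappa w_i/2]\big).\]
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\rho$,
\[\sum_i\E_i[U_i-\kappa w_i/2]\le\sum_iU_i+\frac{\ln(1/\rho)}\alpha\le R_n+\frac{\ln(1/\rho)}\alpha.\]
By \eqref{eq:margin}, the $i$-th term on the left is at least the excess risk of $a_i(\cdot)$ relative to $f$. Convexity of $\psi$ completes the proof. \qed

\section{Proofs of Section \ref{sec:apps} Results}\label{app:apps}
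We use two standard facts about kernels. For the kernel $\exp\bk x{x'}$, a product of $j$ linear forms $\bk{w_1}x\cdots\bk{w_j}x$ has norm at most $\sqrt{j!}\,|w_1|\cdots|w_j|$. For the kernel $1+a\wedge a'$ on $[0,1]$, a function $c$ has squared norm $c(0)^2+\int_0^1c'(a)^2\,da$. Recall that $\lambda=q\wedge\sqrt n$. Treating the cases $q\le\sqrt n$ and $q>\sqrt n$ separately gives, for any constant $C$,
\begin{equation}\label{eq:tune}
\lambda+q\ln\Big(1+\frac{Cn}{\lambda q}\Big)\le C'\,\mathcal R(q,n).
\end{equation}

\subsection{Proof of Theorem \ref{thm:glm}}
Let $\vp$ be regular, and let $\Lambda$ bound the Lipschitz constants of $\vp$ and $\zeta$. Writing $\tau=\zeta(a)$ and $\tau'=\zeta(a')$, take
\[z(x,a)=\lambda^{-1/2}\big(x,\ \tau,\ \vp(\tau)-a\big),\qquad
K=\exp\big(\bk x{x'}+\bk\tau{\tau'}\big)+\bk{\vp'(\tau)}{\vp'(\tau')}.\]
Then $\bar K\le C$ and $|z|^2\le C/\lambda$. Since $z$ has dimension $q+r+k$, we have $\ln\det\Gamma_n\le Cq\ln(1+Cn/(\lambda q))$.

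Apply Lemma \ref{lem:taylor} with $\eta=\kappa/(4\Lambda^2)$, and let $D\ge1$ bound the degree of $p$. For $t=Wx\in T$ we have
\[|t-\tau|\le\Lambda|f(x)-a|,\qquad|\vp(\tau)-a|\le(1+\Lambda^2)|f(x)-a|.\]
So for a constant $C_1$, the vector $(Wx-\tau,\ \vp(\tau)-a)/C_1$ has length at most $|f(x)-a|$. Its $r+k$ coordinates have the form $\bk{u_l}{z(x,a)}$, with $\sum_l\|u_l\|^2\le C\lambda B^2$.

Let $h_l$ be $C_1$ times the $l$-th column of the matrix $[\,G(Wx,\tau)\ \ I_k\,]$. Then $\sum_l\bk{u_l}zh_l$ is the polynomial \eqref{eq:Pa}, so \eqref{eq:cert} holds. Each entry of $G(Wx,\tau)$ is an entry of $\vp'(\tau)$ plus a fixed polynomial in $(Wx,\tau)$ of degree less than $D$. Hence $\sum_l\|h_l\|^2\le CB^{2D}$. The bound now follows from \eqref{eq:master} and \eqref{eq:tune}.

For analytic $\vp$, let $P_a(t)=\sum_{j\le D}c_j(a)t^j$ be given by Theorem \ref{thm:links}(a) with $\gamma=\kappa/4$. Then $|P_a|\le C_1|\vp-a|$ for $C_1=1+\gamma\diam A$. Write $w$ for the single row of $W$, and take
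\[z(x,a)=\big(c_j(a)x^{\otimes j}\big)_{j\le D},\qquad K\equiv1,\qquad u=\big(w^{\otimes j}\big)_{j\le D}/C_1,\qquad h\equiv C_1.\]
These satisfy \eqref{eq:cert}, with $\|u\|^2\le CB^{2D}$ and $\ln\det\Gamma_n\le Cq^D\ln(en)$. Remark \ref{rem:time} applies in both cases. \qed

\subsection{Proof of Theorem \ref{thm:sim}}
All constants below are uniform over $\mathcal S(s,R)$. Put $J=\lceil n^{1/(2s+1)}\rceil$ and
\[\sigma_j^2=\frac1n\max\big\{(J/j)^{2s+1},\,(J/j)^2\big\},\qquad j\ge1.\]
We use
\[z(x,a)=\big(\lambda^{-1/2}x,\ 1,\ (\sigma_j\cos ja,\ \sigma_j\sin ja)_{j\ge1}\big),\qquad K=(1+a\wedge a')\exp\bk x{x'}.\]
For $|u|\le1$ we have $\sum_{j\ge1}j^{-2}\cos ju=\pi^2/6-\pi|u|/2+u^2/4$. So $\bk z{z'}$ can be computed in $O(q+J)$ operations, and Remark \ref{rem:time} applies. By Hadamard's inequality and concavity of the logarithm,
\[\ln\det\Gamma_n\le q\ln\Big(1+\frac n{\lambda q}\Big)+\ln(1+n)+2\sum_{j\ge1}\ln(1+n\sigma_j^2)\le C(\mathcal R(q,n)+J).\]
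Here we used $\sum_{j\le J}\ln(J/j)\le J$ and $\sum_{j>J}(J/j)^2\le J$.

Fix $f(x)=\vp(\bk wx)$. Extend $\ln\vp'$ to a compactly supported function on $\R$ with bounded $C^{s-1}$ norm. This extends $\vp$ to a bi-Lipschitz $C^s$ diffeomorphism of $\R$. Its inverse $\zeta$ has bounded $C^s$ norm on $[-1,2]$, and it maps $[0,1]$ into a fixed interval $T'\supset[-1,1]$.

After multiplication by a smooth cutoff, $\zeta$ agrees on $[0,1]$ with a $2\pi$-periodic function of bounded $C^s$ norm. Write this function as $\alpha_0+\sum_j(\alpha_j\cos ja+\beta_j\sin ja)$. Jackson's theorem gives $\sum_{j\ge N}(\alpha_j^2+\beta_j^2)\le CN^{-2s}$. Summing over dyadic blocks,
\[\sum_{j\ge1}\frac{\alpha_j^2+\beta_j^2}{\sigma_j^2}\le Cn\sum_{N=1,2,4,\dots}N^{-2s}\min\big\{(N/J)^{2s+1},(N/J)^2\big\}\le CnJ^{-2s}\le CJ.\]
Let $C_1\ge1$ bound the Lipschitz constant of $\zeta$. We have found a vector $u$ with $\|u\|^2\le C(\lambda+J)$ such that
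\[\bk u{z(x,a)}=\frac{\bk wx-\zeta(a)}{C_1},\qquad|\bk u{z(x,a)}|\le|f(x)-a|.\]

Because $s>2$, the extended links form a precompact subset of $C^2(T')$. So in Lemma \ref{lem:taylor}, applied with $\eta=\kappa/(4C_1^2)$, the polynomial $p$ can be chosen from a fixed finite list. Take $h(x,a)=C_1G(\bk wx,\zeta(a))$. Since $\vp(\zeta(a))=a$, condition \eqref{eq:cert} holds. Moreover, $h=\sum_{j\le C}c_j(a)\bk wx^j$, where the $c_j$ have bounded $C^1$ norm. Hence $\|h\|\le C$, and \eqref{eq:master} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}
Suppose there are $m$ inputs at which the values of $f$ can be chosen freely from intervals of length $\delta$, all contained in a fixed compact subset of $(0,1)$. Draw these values independently from smooth priors with Fisher information at most $C\delta^{-2}$. Present the inputs cyclically, with outcomes $y_i\sim\mathrm{Bernoulli}(f(x_i))$. The expected regret against $f$ is $\sum_i\E(a_i-f(x_i))^2$.

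The van Trees inequality \citep{gill} bounds a Bayes quadratic risk below by the reciprocal of the total Fisher information of the prior and the data. A term whose input has already appeared $l$ times is therefore at least $c/(\delta^{-2}+l)$. Summing, the expected regret is at least
\[c\,m\ln\big(1+\delta^2\lfloor n/m\rfloor\big).\]
For a known link, use $m=\lfloor\lambda\rfloor$ basis vectors as inputs, and weights $|w_j|\le1/(2\sqrt m)$. Then $\delta\asymp m^{-1/2}$, which gives $c\,\mathcal R(q,n)$. This also applies to $\mathcal S(s,R)$, through the link $\frac12+\frac t4$.

For the second term, fix a unit vector $w$ and let $m=\lfloor n^{1/(2s+1)}\rfloor$. Add to the link $\frac12+\frac t4$ a sum of $m$ disjoint smooth bumps, each of width $\asymp1/m$ and height in $[0,cm^{-s}]$. For small $c$, the resulting predictors lie in $\mathcal S(s,R)$. Placing the inputs at the centers of the bumps gives $\delta\asymp m^{-s}$, and hence regret at least $cm$. \qed

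\subsection{Proof of Proposition \ref{prop:sq}}
Let $\omega_\ell$ be the $\ell$-th modulus of smoothness of $\vp$. For $\ell>3$, Marchaud's inequality \citep[Chapter 2]{devore} states that
\[\omega_3(h)\le Ch^3\Big(\int_h^1\omega_\ell(u)u^{-4}\,du+\|\vp\|_\infty\Big).\]
Thus $\omega_\ell(h)=O(h^2)$ would imply $\omega_3(h)=O(h^2)$, contrary to the hypothesis. For every $\ell\ge3$ we can therefore find $[b,b+\ell h]\subset[-1,1]$ such that
\[2\eps:=2^{-\ell-1}|\Delta_h^\ell\vp(b)|-\|\vp\|_{\rm lip}^2\,\ell h^2/4>0.\]

Let $x$ have one coordinate equal to $1$, and uniform signs in the others. For a set $S$ of $\ell$ sign coordinates, put $\chi_S=\prod_{j\in S}x_j$ and
\[f_S(x)=\vp\Big(b+\frac{\ell h}2+\frac h2\sum_{j\in S}x_j\Big).\]
Then $f_S\in\F_q(\vp)$ and $\E f_S\chi_S=2^{-\ell}\Delta_h^\ell\vp(b)$. The variance of $f_S$ is at most $\|\vp\|_{\rm lip}^2\ell h^2/4$, and its mean $a\in[\frac14,\frac34]$ does not depend on $S$.

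Let $Y$ be Bernoulli with conditional mean $a\pm\chi_S/4$, where the sign is that of $\Delta_h^\ell\vp(b)$. A predictor $g$ improves on the risk of the constant $a$ by
\[\pm\tfrac12\E g\chi_S-\E(g-a)^2.\]
For $g=f_S$ this is at least $2\eps$. A successful output $g$, which we may clip to $[0,1]$, must therefore satisfy $|\E g\chi_S|\ge2\eps$.

We finish with the counting argument of \citet{blum}. Answer each query as if $Y$ were Bernoulli with mean $a$ and independent of $x$. By Parseval's identity, each answer is within tolerance for all but $1/(4\vartheta^2)$ sets $S$. Likewise, the final output satisfies $|\E g\chi_S|\ge2\eps$ for at most $1/(4\eps^2)$ sets. Averaging over $S$ and over the randomness of the algorithm gives
\[\frac Q{4\vartheta^2}+\frac1{4\eps^2}\ge\frac12\binom{q-1}\ell,\]
which proves the claim. \qed

\end{document}
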